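# The Optimal Regret of Monte-Carlo Tree Search in Discounted MDPs, and a Regularizer That Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte-Carlo Tree Search (MCTS) runs without a preset budget or depth, and chooses actions by applying one rule to the data stored below each node. Convex regularization was proposed to make this rule explore efficiently, but it has not been known how efficient such a rule can be, or which regularizer is best. We answer both questions for discounted Markov Decision Processes. First, no rule of this kind, whatever its bonus or backup, has worst-case regret $O(n^{1-c})$ after $n$ simulations. With discount factor $\gamma$, the best guarantee valid for all $n$ is
$$n\exp\Big(-(1+o(1))\sqrt{8\ln(1/\gamma)\ln n}\Big).$$
Second, we compute the constant that replaces $8$ for a generic convex regularizer, from the tail of its maximizing argument. The logarithmic barrier attains $8$ and is therefore optimal among all rules. Maximum entropy and sparse Tsallis entropy attain $2$, and no cooling schedule improves on this. Finally, for regularizers with polynomial tails, the same constant marks a phase transition in the accuracy of the search.

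## 1 Introduction

MCTS plans by growing a tree one simulation at a time. Its best-known versions are UCT (Kocsis and Szepesvári, 2006) and the PUCT rule of AlphaGo (Silver et al., 2016). To improve their sample efficiency, Xiao et al. (2019) regularized the tree policy and the backup with maximum entropy. Dam et al. (2021) extended this to any strongly convex regularizer through the E3W sampling strategy. They also began the regret analysis of regularized search, and argued from it in favor of the sparse Tsallis entropy. At a fixed temperature, however, their regret bounds are linear in the number of simulations. This leaves open whether regularization can match the best possible tree policy, and whether the choice of regularizer affects the rate.

In this paper, we determine the optimal rate, with its constant, both for MCTS as a whole and for each regularizer. All the algorithms above treat every node as the root of its own search. A search with low regret therefore gives few simulations to a subtree that looks poor, and that subtree is in turn selective with the few it receives. We show that when selectivity exceeds a critical level, some deep nodes receive a bounded number of visits for so long that a few unlucky rewards destroy the regret bound. Below that level, a regularized search keeps every relevant node well sampled, provided its policy decays slowly enough with the estimated gap. The two thresholds coincide. The resulting ranking of the Tsallis family puts the logarithmic barrier first and the sparse entropy joint last.

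## 2 Preliminaries

### 2.1 Markov Decision Processes

Fix a discount factor $\gamma\in(0,1)$, a number of actions $K\ge2$, and an integer $B\ge1$. We unroll a Markov Decision Process (MDP) into a possibly infinite tree. Action $a$ at node $s$ gives a random reward in $[0,1]$, and either ends the episode or leads to one of at most $B$ children. Different executions have independent outcomes. Transitions are deterministic in all our minimax lower bounds.

We write $V^*,Q^*$ for the optimal values, $\Delta(s,a)=V^*(s)-Q^*(s,a)$ for the gap, and $|s|$ for the depth of $s$. We set
$$H=\frac1{1-\gamma},\qquad \ell=\ln\frac1\gamma,\qquad \rho_\beta(n)=e^{-\beta\sqrt{\ln n}}.$$

### 2.2 Monte-Carlo Tree Search and its regret

The search tree is initially empty. Each simulation has four steps.

1. **Selection:** starting at the root, choose actions until the episode ends or a node outside the search tree is reached.
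2. **Expansion:** add that node, if there is one.
3. **Rollout:** from the new node, play uniformly random actions for at most $L$ steps, where $L\in\{0,1,\dots,\infty\}$ is fixed.
4. **Backup:** update the nodes reached in steps 1 and 2. We say that these nodes were *visited*.

The *record* of a node lists, for each visit so far, everything the simulation did and observed from that node on: actions, rewards, child indices, and random numbers. A search is **homogeneous** if a single measurable rule maps the record of the current node and a fresh random number to the selected action.

The record determines every count and estimate in the subtree. UCT, PUCT, and E3W with maximum, relative or Tsallis entropy are therefore homogeneous when run with depth-independent parameters, no depth cutoff, and uninformative priors. Rules that consult the depth of the node, or data from outside its subtree, are excluded.

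The regret of $n$ simulations on an MDP $M$ is
$$R_n(M)=\mathbb E\sum_{t=1}^n\ \sum_{(s,a)\text{ selected in simulation }t}\gamma^{|s|}\Delta(s,a).$$
It is the total expected loss of the simulations if each is continued optimally after selection. The *root regret* $r_n(M)\le R_n(M)$ keeps only the terms with $|s|=0$. Thus $r_n/(n-1)$ is the expected gap of an action drawn in proportion to the root visit counts.

With $\bar R_n=\sup_M R_n(M)$, the **rate** of a search is
$$\liminf_{n\to\infty}\frac{\ln(n/\bar R_n)}{\sqrt{\ln n}}.$$
Larger is better, and regret $O(n^{1-c})$ would mean infinite rate.

## 3 Regularized Monte-Carlo Tree Search

### 3.1 Legendre-Fenchel transform

Let $\Omega$ be a lower semicontinuous, strictly convex, permutation-invariant function on the simplex of $K$ actions, finite on its relative interior. Its transform is
$$\Omega^*(q)=\max_\pi\ \langle\pi,q\rangle-\Omega(\pi).$$
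The maximizer is unique, equals $\nabla\Omega^*(q)$, and is continuous in $q$. Writing $z_a=\max_bq_b-q_a$, consider the following two conditions, each required for all $q$ and $a$ with some positive constant:
$$(\mathrm U_p)\quad\nabla\Omega^*(q)_a\le C(1+z_a)^{-p},\qquad\qquad(\mathrm L_p)\quad\nabla\Omega^*(q)_a\ge c(1+z_a)^{-p}.$$
We always assume $(\mathrm U_1)$. It holds for every bounded $\Omega$, as one sees by comparing the maximizer with a greedy action. We say that $\Omega$ has **tail index** $p\in[1,\infty]$ if $(\mathrm U_{p'})$ holds for all $p'<p$ and $(\mathrm L_{p'})$ holds for all finite $p'>p$.

**Proposition 1.** *For every $q\in\mathbb R^K$:*

- *Order: if $q_a\ge q_b$, then $\nabla\Omega^*(q)_a\ge\nabla\Omega^*(q)_b$.*
- *Boundedness: $\min_aq_a\le\Omega^*(q)-\Omega^*(0)\le\max_aq_a$.*
- *Approximation: $\Omega^*(q)-\Omega^*(0)\ge\max_aq_a-C\sum_a\ln(1+z_a)$.*

### 3.2 Regularized backup and tree policy

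We use E3W with a temperature $\tau_N>0$ and a mixing weight $\lambda_N\in[0,1]$ that both depend on the visit count $N=N(s)$. The first visit adds the node, and the next $K$ visits select each action once. While $N\le K$, the estimate $\hat V(s)$ is the discounted return of the node's rollout. For $N>K$,
$$\hat Q(s,a)=\hat r(s,a)+\gamma\sum_{s'}\frac{N(s')}{N(s,a)}\hat V(s'),\qquad \hat V(s)=\tau_N\,\Omega^*\big(\hat Q(s,\cdot)/\tau_N\big).$$
Here $N(s,a)$ counts the selections of $a$ at $s$, $\hat r(s,a)$ is their mean reward, and $s'$ ranges over the children they reached. The next action is drawn from
$$\pi(a\mid s)=(1-\lambda_N)\,\nabla\Omega^*\big(\hat Q(s,\cdot)/\tau_N\big)_a+\frac{\lambda_N}{K}.$$

We also allow the *maximum backup* $\hat V(s)=\max_a\hat Q(s,a)$ with the same tree policy. Results hold for both backups unless stated otherwise. Both searches are homogeneous.

### 3.3 A limit for every tree policy

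**Theorem 1.** *For every homogeneous search and every $\beta>\sqrt{8\ell}$,*
$$\sup_{n,M}\ \frac{r_n(M)}{n\rho_\beta(n)}=\infty,$$
*where $M$ ranges over MDPs with deterministic transitions. In particular, the rate is at most $\sqrt{8\ell}$. If $B\ge2$, there is also a single MDP $M$ such that, along a sequence $n\to\infty$,*
$$R_n(M)\ge n\exp\big(-(1+o(1))\sqrt{8\ell\ln n}\big).$$

The last assertion shows that allowing constants to depend on the MDP does not restore a polynomial rate.

The following heuristic explains the constant. Suppose that a node with $e^{y^2}$ visits has regret $e^{-\beta y}$ per visit. It can give an action with gap $\gamma^i$ a fraction at most $e^{-(\beta y-\ell i)}$ of its visits. Along a path whose gap at height $i$ is about $\gamma^i$, the counts then obey $2y\,dy/di=\beta y-\ell i$. This equation has a solution $y=bi$, which connects a bounded count at the bottom to arbitrarily large counts above, exactly when $\beta^2\ge8\ell$.

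## 4 Entropy-regularization backup operators

We now ask how close each regularizer comes to this limit. Define the continuous decreasing function $\kappa$ by
$$\kappa(p)^2=\begin{cases}8\ell/p,&1\le p\le2,\\ 2\ell\,p/(p-1),&2\le p<\infty,\\ 2\ell,&p=\infty.\end{cases}$$
Table 1 evaluates it on the Tsallis family $\Omega_\alpha(\pi)=\frac{\sum_a\pi_a^\alpha-1}{\alpha(\alpha-1)}$ and its limiting cases. The TENTS algorithm of Dam et al. (2021) uses $\alpha=2$.

**Table 1.** Entropy regularizers, tail indices and optimal constants.

| Entropy | Regularizer | Tail index $p$ | $\kappa(p)^2/\ell$ |
|---|---|---|---|
| Logarithmic barrier ($\alpha=0$) | $-\sum_a\ln\pi_a$ | $1$ | $8$ |
| Tsallis, $0<\alpha\le\frac12$ | $\Omega_\alpha$ | $1/(1-\alpha)$ | $8(1-\alpha)$ |
| Tsallis, $\frac12\le\alpha<1$ | $\Omega_\alpha$ | $1/(1-\alpha)$ | $2/\alpha$ |
| Maximum ($\alpha=1$) | $\sum_a\pi_a\ln\pi_a$ | $\infty$ | $2$ |
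| Sparse Tsallis, $\alpha>1$ | $\Omega_\alpha$ | $\infty$ | $2$ |

### 4.1 Regret analysis

**Theorem 2.** *Let $\Omega$ have tail index $p$.*

*(i) For every nonincreasing $(\tau_N)$ and every $(\lambda_N)$, the conclusions of Theorem 1 hold for the regularized search with $\kappa(p)$ in place of $\sqrt{8\ell}$.*

*(ii) For $0<\beta<\kappa(p)$, the schedule $\tau_N=\lambda_N=\rho_\beta(N)$ has rate at least $\beta$. Some nonincreasing schedule has rate exactly $\kappa(p)$.*

**Corollary 1** (logarithmic barrier). *The largest rate of a homogeneous search is $\sqrt{8\ln(1/\gamma)}$. It is attained by the logarithmic barrier and by no other regularizer in Table 1.*

**Corollary 2** (maximum and sparse Tsallis entropy). *With either regularizer, the largest rate over nonincreasing temperatures and arbitrary mixing weights is $\sqrt{2\ln(1/\gamma)}$.*

**Remarks.** To leading order in the exponent, the regret per simulation of the barrier is the square of that of maximum or sparse Tsallis entropy. The latter two owe their rate entirely to uniform mixing. For the barrier, the proof works equally well with $\lambda_N=0$. None of the rates depends on $K$ or $B$, so sparsity gives no advantage at this order for any fixed branching factor.

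The obstruction comes from homogeneity, as a simple non-homogeneous planner for deterministic transitions shows. In an epoch of $m$ simulations, let $d=\lfloor\ln m/(4\ln K)\rfloor$. Observe each action sequence of length $d$ a total of $\lceil\sqrt m\rceil$ times, and then follow the empirically best one. There are at most $m^{1/4}$ sample means, each of variance at most $H^2/\sqrt m$, so the largest error has expectation at most $Hm^{-1/8}$. The epoch has regret $O(m^{7/8}+m\gamma^d)$, and doubling epochs give $O(n^{1-c})$.

### 4.2 Error analysis

The same constant governs the quality of the answer returned at the root.

**Theorem 3.** *Let $\Omega$ have tail index $p$, and let $\tau_N=\lambda_N=\rho_\beta(N)$.*

*(i) Suppose that $p<\infty$, $0<\beta<\kappa(p)$, and the maximum backup is used. There is $c>0$ such that, after $n$ simulations and uniformly over MDPs, the expected error of $\hat V$ at the root and the expected gap of $\arg\max_a\hat Q$ are $O(n^{-c})$.*

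*(ii) Suppose that $\beta>\kappa(p)$. There is $c>0$ such that, for every $n$, every estimate of the root value computed from the $n$ simulations has worst-case expected error at least $c\rho_\beta(n)$. The same bound holds for the gap of any recommended action.*

With the barrier and the maximum backup, one search thus combines polynomial accuracy with a regret rate arbitrarily close to optimal. Cooling slightly faster makes its accuracy worse than every power of $n$.

## 5 Related Work

The closest lower bounds concern particular rules. Coquelin and Munos (2007) introduced a chain on which UCT and a polynomial variant need super-exponential time. Orseau and Munos (2024) repaired those proofs and extended them to PUCT. Our hard instance is a discounted version of that chain with one random reward. The use of an unlucky initial run follows work on the regret tails of anytime bandit algorithms (Audibert et al., 2009; Salomon and Audibert, 2011). Arora et al. (2021) use such tails to show that a UCB-style rule placed above UCB learners can have nearly linear regret. Theorem 1 covers all homogeneous rules and has a matching upper bound.

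Existing polynomial guarantees for discounted planning rely on a prescribed budget (Bubeck and Munos, 2010) or depth (Shah et al., 2019). Tran et al. (2026) study a depth-independent bonus with a horizon chosen from the budget, under conditions that must hold uniformly in the horizon. The exponential convergence statements of Xiao et al. (2019), Dam et al. (2021) and Painter et al. (2023) have constants that depend on a fixed finite tree.

The components of our algorithm are known. Dam et al. (2022) consider the $\alpha$-divergence family in MCTS, and Painter et al. (2023) combine Boltzmann selection with maximum backups. The barrier policy is a form of inverse-gap weighting (Abe and Long, 1999), and Agarwal et al. (2017) use the barrier to keep bandit subroutines from being starved. Grill et al. (2020) show that PUCT approximately tracks a prior-weighted barrier policy with temperature of order $N^{-1/2}$, which cools far faster than our critical schedule. One step of our upper bound adapts the analysis of action elimination (Even-Dar et al., 2006).

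## 6 Conclusion

We determined the optimal worst-case regret rate of homogeneous MCTS in discounted MDPs and showed that convex regularization attains it. The tail of the regularized policy determines the best rate and the critical cooling speed, and within the Tsallis family only the logarithmic barrier is optimal. These results are asymptotic and concern expected regret. The regret lower bounds hold for infinitely many $n$, and they do not rank regularizers at small budgets or with an informative value network. They do show that a polynomial regret guarantee requires telling each node something its own subtree cannot reveal.

## A Proofs

We first record the basic properties of the search and the regularizer. We then prove the lower bounds by following visit counts down a chain. Next, we prove the upper bound by propagating accuracy up the tree. Theorem 3 follows from the same lemmas.

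Constants $c,C>0$ may change from line to line. They may depend on $\gamma,K,B,\Omega$ and the fixed exponents, and in the lower bounds on the search. They never depend on the MDP, the depth or the number of simulations.

### A.1 Basic properties

**Lemma 1.** *A homogeneous search can be realized so that the record of each node $s$ after $m$ visits is defined for every $m$, whether or not $s$ receives that many visits. This sequence of records has the law of a search started at $s$.*

*Proof.* Attach independent variables to each node: its rollout, the random number for its $k$-th visit, and the outcome of the $k$-th selection of each action, for all $k$. A visit to $s$ continues using only the records and variables in the subtree of $s$. By induction on $m$, the record after $m$ visits is the same function of these variables as in a search started at $s$. ∎

*Proof of Proposition 1.* If the order property failed, swapping the two probabilities would give a different policy with at least the same objective, contradicting uniqueness. Boundedness holds because $\nabla\Omega^*$ is a probability vector. Finally, by $(\mathrm U_1)$,
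$$\frac d{dt}\Big(\Omega^*(tq)-t\max_aq_a\Big)=-\sum_az_a\nabla\Omega^*(tq)_a\ge-C\sum_a\frac{z_a}{1+tz_a},$$
and we integrate over $t\in[0,1]$. ∎

*Tail indices in Table 1.* Let $\pi=\nabla\Omega^*(q)$ have largest coordinate $\pi_*\in[1/K,1]$. For $0\le\alpha<1$, the maximizer is interior and satisfies $\pi_a^{\alpha-1}=\pi_*^{\alpha-1}+(1-\alpha)z_a$. This gives $(\mathrm U_p)$ and $(\mathrm L_p)$ with $p=1/(1-\alpha)$. For $\alpha=1$ we have $\pi_a\le e^{-z_a}$. For $\alpha>1$, the optimality conditions give $\pi_a=0$ whenever $z_a>1/(\alpha-1)$. ∎

For $N\le m$ we have $\rho_\beta(N)/\rho_\beta(m)\le e^{\beta\sqrt{\ln(m/N)}}\le e^{\beta^2/2}\sqrt{m/N}$. Hence
$$\sum_{N\le m}\rho_\beta(N)\le Cm\rho_\beta(m).\tag{1}$$

### A.2 Lower bounds

The chain $\mathcal C_D$ has nodes $s_D,\dots,s_0$, with root $s_D$. For $i\ge1$, action 1 at $s_i$ pays $0$ and leads to $s_{i-1}$. At $s_0$, action 1 pays $0$ and ends the episode. Every other action at $s_i$ ends the episode and pays
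$$v_i=\gamma^i\frac{i+1}{2(i+2)}.$$
The subtree at $s_i$ is $\mathcal C_i$, its value is $v_i$, and action 1 has gap
$$\Delta_i=v_i-\gamma v_{i-1}=\frac{\gamma^i}{2(i+1)(i+2)},\qquad v_{-1}=0.$$

The chain $\mathcal C'_D$ is identical except that $(s_0,1)$ pays a Bernoulli$(3/4)$ reward. Its value is $\frac34\gamma^D$, and each root action other than 1 has gap at least $\gamma^D/4$.

Let $E_i(m)$ be the expected number of root selections of action 1 in $m$ simulations on $\mathcal C_i$. For $b>0$ and $y\ge0$, put $m_i=\lceil\exp((bi+y)^2)\rceil$. We say that the search *starves at slope $b$* if, for some $y$,
$$\sum_{i\ge1}\frac{E_i(m_i)}{m_{i-1}}\le\frac14.\tag{2}$$

**Lemma 2.** *Suppose that a homogeneous search starves at slope $b$. There is $c>0$ such that, for every $D\ge1$, its runs on $\mathcal C_D$ and $\mathcal C'_D$ can be coupled as follows: with probability at least $c$, their first $m_D$ simulations coincide and select action 1 at the root at most $m_{D-1}$ times. Consequently, for every $\beta>\ell/b$,*
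$$\frac{r_{m_D}(\mathcal C'_D)}{m_D\,\rho_\beta(m_D)}\to\infty.$$

*Proof.* Run $m_D$ simulations on $\mathcal C_D$. By Lemma 1, Markov's inequality and (2), with probability at least $3/4$ every $s_i$ with $1\le i\le D$ selects action 1 at most $m_{i-1}$ times in its first $m_i$ visits. On this event, induction down the chain shows that each $s_i$ is visited at most $m_i$ times.

Each node starts at most one rollout, and the rollout from $s_i$ executes $(s_0,1)$ with probability at most $K^{-i-1}$. These probabilities sum to at most $1$. So four or more rollouts execute $(s_0,1)$ with probability at most $1/4$. Thus, with probability at least $1/2$, the pair $(s_0,1)$ is executed at most $m_0+3$ times and the root selects action 1 at most $m_{D-1}$ times.

Run the search on $\mathcal C'_D$ with the same randomness, reading the rewards of $(s_0,1)$ from an independent Bernoulli sequence. Its first $m_0+3$ entries vanish with probability $4^{-m_0-3}$. When both events occur the runs coincide, so $c=\frac12\,4^{-m_0-3}$ works for every $D$.

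It follows that $r_{m_D}(\mathcal C'_D)\ge c(m_D-1-m_{D-1})\gamma^D/4$. The last claim holds because $m_{D-1}/m_D\to0$ and $\rho_\beta(m_D)\le e^{-\beta bD}$. ∎

**Lemma 3.** *If $b(p\beta-2b)>p\ell$ for a finite $p\ge1$, then $b>\ell/\beta$ and*
$$\sum_{i\ge1}\frac{m_i}{m_{i-1}}\Big(\frac{\rho_\beta(m_i)}{\Delta_i}\Big)^p\to0\qquad\text{as }y\to\infty.$$
*If $b<\beta/2$, then $\sum_{i\ge1}(m_i/m_{i-1})\rho_\beta(m_i)\to0$ as $y\to\infty$.*

*Proof.* We have $m_i/m_{i-1}\le2e^{2b(bi+y)}$ and $\rho_\beta(m_i)\le e^{-\beta(bi+y)}$. The first hypothesis implies $b\beta>\ell$ and $p\beta>2b$. The $i$-th term of the first series is at most
$$C(i+2)^{2p}\,e^{-(p\beta-2b)y}\,e^{-[b(p\beta-2b)-p\ell]\,i}.$$
The $i$-th term of the second is at most $2e^{-(\beta-2b)(bi+y)}$. Summing gives both claims. ∎

**Lemma 4.** *Let $B\ge2$ and $\kappa>0$. Suppose that a homogeneous search satisfies $\sup_{n,M}r_n(M)/(n\rho_\beta(n))=\infty$ for all $\beta>\kappa$. Then, for one MDP $M$, we have $R_n(M)\ge n\rho_{\kappa+o(1)}(n)$ along a sequence $n\to\infty$.*

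*Proof.* Take $\beta_k\downarrow\kappa$. The MDPs $M_k$ and integers $n_k$ will be chosen below. Build $M$ from nodes $u_1,u_2,\dots$, with root $u_1$. At $u_k$, action 1 pays $1$ and leads with equal probability to $u_{k+1}$ or to the root of $M_k$. The other actions end the episode with reward $0$, so their gap is at least $1$.

Fix $k$ and run $n=2^{k+1}n_k$ simulations, drawing in advance $k$ fair coins per simulation for these transitions. Let $Z$ count the simulations whose coins lead to $M_k$. It is binomial with mean $2n_k$, so
$$\mathbb E(n_k-Z)_+\le\operatorname{Var}(Z)/(4n_k)\le1.$$
Let $G$ count the simulations that select an action other than 1 at one of $u_1,\dots,u_k$. At most $k$ simulations stop to expand these nodes. The root of $M_k$ therefore receives $T\ge Z-G-k$ visits.

Let $X(m)$ be the sum of the gaps at that node over its first $m$ visits. Lemma 1 gives $\mathbb EX(n_k)=r_{n_k}(M_k)$, and $X(T)\ge X(n_k)-H(n_k-T)_+$. Hence
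$$R_n(M)\ge\gamma^k\,\mathbb E\big[G+X(T)/H\big]\ge\gamma^k\big(r_{n_k}(M_k)/H-k-1\big).$$
This bound does not involve the other $M_j$. Since $\inf_mm\rho_{\beta_k}(m)>0$, the hypothesis lets us choose $M_k$ and $n_k$ so that the right side exceeds $2^{k+1}n_k\rho_{\beta_k}(n_k)\ge n\rho_{\beta_k}(n)$. ∎

**Proof of Theorem 1.** Suppose that $r_m(M)\le Cm\rho_\beta(m)$ for all $m$ and all $M$ with deterministic transitions. Then $E_i(m)\le Cm\rho_\beta(m)/\Delta_i$. For $b=\beta/4$ we have $b(\beta-2b)=\beta^2/8>\ell$. Lemma 3 with $p=1$ shows that the search starves at slope $b>\ell/\beta$, and Lemma 2 contradicts the assumed bound. Lemma 4 gives the single MDP. ∎

**Lemma 5.** *Let $\Omega$ have tail index $p$, and let $\beta>\kappa(p)$. Suppose that, for all $m$,*
$$\tau_m\le C\rho_\beta(m),\qquad\sum_{K<N\le m}\lambda_N\le Cm\rho_\beta(m).\tag{3}$$
*Then the regularized search starves at some slope $b>\ell/\beta$.*

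*Proof.* By continuity of $\kappa$, we may decrease $p$ if necessary so that $1\le p<\infty$, $(\mathrm U_p)$ holds, and $\beta>\kappa(p)$. Direct maximization gives
$$\sup_{0<b<\beta/2}b(p\beta-2b)=p\ell\,\beta^2/\kappa(p)^2>p\ell.$$
So we can fix $b$ satisfying both hypotheses of Lemma 3.

Let $h_j$ be the least integer above $K$ such that $\tau_N|\Omega^*(0)|\le\Delta_{j+1}/2$ for all $N\ge h_j$. By (3), $\ln h_j\le(\ell/\beta)^2j^2+o(j^2)$. Call $s_j$ *young* if it has fewer than $h_j$ visits.

Run the search on $\mathcal C_i$. At a node $s_k$ with more than $K$ visits, every action other than 1 has estimate exactly $v_k$. If, in addition, $s_{k-1}$ is not young and $\hat Q(s_{k-1},1)\le v_{k-1}$, then Proposition 1 gives
$$\hat Q(s_k,1)\le\gamma(v_{k-1}+\Delta_k/2)\le v_k-\Delta_k/2.\tag{4}$$

Call a root selection with $N>K$ *exceptional* if $\hat Q(s_i,1)>v_i-\Delta_i/2$. Otherwise, $(\mathrm U_p)$ bounds the probability of action 1 by $\lambda_N+C(\tau_N/\Delta_i)^p$.

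At an exceptional selection, apply (4) successively down the chain. Until the first young node below the root, every node has action 1 as its strictly best estimated action. There must be a young node, since $\hat Q(s_0,1)=0<v_0$. By Proposition 1, a best estimated action has probability at least $1/K$. So, given that action 1 is selected at the root, the simulation visits a young node with probability at least $K^{-i}$.

There are at most $\sum_{j<i}h_j$ visits to young nodes below the root. The expected number of exceptional selections of action 1 is therefore at most $K^i\sum_{j<i}h_j$. Using (1), (3) and $\rho_\beta^p=\rho_{p\beta}$, we obtain
$$E_i(m)\le Cm\rho_\beta(m)+Cm\Big(\frac{\rho_\beta(m)}{\Delta_i}\Big)^p+1+K^i\sum_{j<i}h_j.$$

Insert this in (2). Lemma 3 handles the first two terms. The remaining terms do not depend on $y$ and are at most $\exp((\ell/\beta)^2i^2+o(i^2))$, while $m_{i-1}\ge\exp(b^2(i-1)^2+y^2)$. Since $b>\ell/\beta$, their contribution also vanishes as $y\to\infty$. ∎

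**Proof of Theorem 2(i).** Suppose that $r_m(M)\le Cm\rho_\beta(m)$ for all $m$ and all $M$ with deterministic transitions, where $\beta>\kappa(p)$. We derive (3). Consider $m+1$ simulations on a one-step MDP where action 1 pays $g\in(0,1]$ and the others pay $0$.

For $g=1$, the regret is at least $\frac12\sum_{K<N\le m}\lambda_N$. This gives the second bound in (3).

Since $\nabla\Omega^*$ is continuous and uniform at $0$, there is $z_0>0$ such that $\nabla\Omega^*(z,0,\dots,0)_1\le3/4$ for $0\le z\le z_0$. Take $g=\min(1,z_0\tau_m)$. As $\tau_N\ge\tau_m$ for $N\le m$, the regret is at least $g(m-K)/4$. Thus $\tau_m\le C\rho_\beta(m)$ for large $m$, and for all $m$ after enlarging $C$.

Lemmas 5 and 2 now give a contradiction, and Lemma 4 gives the single MDP. ∎

### A.3 Upper bounds

Fix $0<\beta<\kappa(p)$. If $p<\infty$, increase it slightly if necessary so that $(\mathrm L_p)$ holds and $\beta<\kappa(p)$ still. Throughout this subsection,
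$$\rho_\beta(N)\le\tau_N=\lambda_N\le1,\tag{5}$$
and constants are uniform over such schedules. Choose $\gamma_1\in(\gamma,1)$ so close to $\gamma$ that, with $\ell_1=\ln(1/\gamma_1)$,
$$\theta_0:=\frac{\beta^2\ell}{\kappa(p)^2\ell_1}<1.$$

By Proposition 1 and induction, all estimates have absolute value at most $W=(1+|\Omega^*(0)|)H$. For $N>K$ the same proposition gives
$$\big|\hat V(s)-\max_a\hat Q(s,a)\big|\le C\tau_N\ln(e/\tau_N).\tag{6}$$
Put $\varepsilon_i=2W\gamma_1^i$ and
$$d(i,y)=\min\{\beta y,\ p(\beta y-\ell_1i)_+\},$$
with $d(i,y)=\beta y$ when $p=\infty$.

**Lemma 6.** *There is a constant $C_0$ with the following property. Let $D\ge1$, and let $m_i=e^{y_i^2}$, with $y_i\ge0$ for $0\le i\le D$, satisfy:*

*(a) $m_i\ge C_0\,e^{d(i,y_i)}m_{i-1}$ for $1\le i\le D$;*

*(b) $m_0^{-1/3}\le\gamma_1^D/C_0$;*

*(c) the left side of (6) is at most $\gamma_1^i/C_0$ whenever $N\ge m_i$.*

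*Then after $n\ge m_D$ simulations, with probability at least $1-3nK(KB)^D\exp(-m_0^{1/3}/H^2)$, the root $s$ satisfies $|\hat V(s)-V^*(s)|\le\varepsilon_D$ and, for every $a$,*
$$\Delta(s,a)\le2\big(\max_b\hat Q(s,b)-\hat Q(s,a)\big)+4\varepsilon_D.\tag{7}$$

*Proof. Step 1: the good event.* For each of the at most $K(KB)^D$ pairs $(s,a)$ with $|s|<D$, we require two properties.

First, for $m_0\le k\le n$, the mean of $r+\gamma V^*(s')$ over the first $k$ selections is within $m_0^{-1/3}$ of $Q^*(s,a)$, where termination has value $0$. These variables are independent and lie in $[0,H]$. By Hoeffding's inequality, the property fails with probability at most $2n\exp(-2m_0^{1/3}/H^2)$.

Second, let $\Lambda(s,a)$ be the sum of the probabilities given to $a$ at past selections in $s$. We require, at all times,
$$N(s,a)\ge\Lambda(s,a)/2-m_0.\tag{8}$$
The process $\exp(\Lambda(s,a)/2-N(s,a))$ is a supermartingale, because $1-\pi+\pi/e\le e^{-\pi/2}$. By Ville's inequality, (8) fails with probability at most $e^{-m_0}$.

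A union bound gives the stated probability. The rest of the proof is deterministic on this event, and concerns the estimates between simulations.

We prove by induction on $i$ that
$$|s|\le D-i\ \text{ and }\ N(s)\ge m_i\quad\Longrightarrow\quad|\hat V(s)-V^*(s)|\le\varepsilon_i.\tag{9}$$
Every error is at most $\varepsilon_0$, which settles $i=0$. Let $i\ge1$, assume (9) for all smaller indices, and fix $s$ with $|s|\le D-i$. Set $\sigma=(\gamma_1-\gamma)/3$ and $A=B/\sigma$.

*Step 2: well-sampled actions are accurate.* We claim that, for $k<i$,
$$N(s,a)\ge Am_k\quad\Longrightarrow\quad|\hat Q(s,a)-Q^*(s,a)|\le(\gamma+2\sigma)\varepsilon_k.\tag{10}$$
By Step 1, the error is at most
$$m_0^{-1/3}+\gamma\sum_{s'}\frac{N(s')}{N(s,a)}\,|\hat V(s')-V^*(s')|.$$
For large $C_0$, (b) bounds the first term by $\sigma\varepsilon_k$. Children with at least $m_k$ visits contribute at most $\gamma\varepsilon_k$ in total, by (9).

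The sequence $m_j\varepsilon_j$ is increasing by (a). So a child with $m_j\le N(s')<m_{j+1}\le m_k$ satisfies
$$N(s')\,|\hat V(s')-V^*(s')|\le m_{j+1}\varepsilon_j\le m_k\varepsilon_k/\gamma_1.$$
The final bound also holds when $N(s')<m_0$. There are at most $B$ children, so those with fewer than $m_k$ visits contribute at most $B\varepsilon_k/A=\sigma\varepsilon_k$. This proves (10).

*Step 3: every action is sampled enough.* For $k<i$, call $a$ *resolved at level $k$* if $N(s,a)\ge Am_j$ for some $j\le k$ such that either $j=k$ or $\Delta(s,a)\ge2\varepsilon_j$. This property persists over time. By (10), it implies
$$|\hat Q(s,a)-Q^*(s,a)|\le\max\{(\gamma+2\sigma)\varepsilon_k,\ \Delta(s,a)/2\}.\tag{11}$$

Suppose that $k\ge1$, all actions are resolved at level $k-1$, and $a$ is not resolved at level $k$. Then $N(s,a)\ge Am_{k-1}$ and $\Delta(s,a)<2\varepsilon_{k-1}$, so $\hat Q(s,a)\ge V^*(s)-3\varepsilon_{k-1}$. By (11), every estimate is at most $V^*(s)+\varepsilon_{k-1}$. The estimated gap of $a$ is thus at most $4\varepsilon_k/\gamma_1$. For $k=0$ this bound holds without any assumption.

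While $K<N(s)\le m_i$, we have $\tau_N\ge e^{-\beta y_i}$. The tree policy gives $a$ probability at least $\tau_N/K$, and also at least $\min\{\nabla\Omega^*(\hat Q/\tau_N)_a,1/K\}$. Applying $(\mathrm L_p)$ when $p<\infty$, we find that this probability is at least
$$c\,e^{-d(k,y_i)}\ \ge\ q_k:=c\,e^{-d(i,y_i)-\nu(i-k)}.$$
Here $c\le1$, and $\nu=p\ell_1$ for finite $p$, while $\nu=0$ for $p=\infty$.

If $a$ stayed unresolved for $\lceil4Am_k/q_k\rceil$ further visits, (8) would give $N(s,a)\ge Am_k$, a contradiction. This applies to all unresolved actions at once. Running through $k=0,\dots,i-1$, all actions are resolved at level $i-1$ after at most
$$K+1+\sum_{k<i}\Big\lceil\frac{4Am_k}{q_k}\Big\rceil$$
visits, provided this number does not exceed $m_i$.

For $C_0\ge2e^\nu$, condition (a) makes $m_k/q_k$ at least double with each $k$. For large $C_0$, condition (b) gives $K+1\le m_0$. The displayed number is therefore at most $Ce^{d(i,y_i)}m_{i-1}$, with $C$ independent of $C_0$. By (a), it is at most $m_i$ once $C_0\ge C$.

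*Step 4: closing the induction.* Whenever $N(s)\ge m_i$, inequality (11) holds for all actions with $k=i-1$. Hence
$$\big|\max_a\hat Q(s,a)-V^*(s)\big|\le(\gamma+2\sigma)\varepsilon_{i-1}.$$
By (c), the backup adds at most $\sigma\varepsilon_{i-1}$. Since $\gamma+3\sigma=\gamma_1$, this proves (9).

At the root, with $i=D$, (11) gives $\max_b\hat Q(s,b)\ge V^*(s)-\varepsilon_D$ and $\hat Q(s,a)\le V^*(s)-\Delta(s,a)/2+\varepsilon_D$. Subtracting yields (7). ∎

The next lemma is where $\beta<\kappa(p)$ is used. It provides counts that satisfy (a) while the smallest remains a fixed power of the largest.

**Lemma 7.** *Let $\Gamma>0$, with $\Gamma\le\beta$ if $p=\infty$. There is $c>0$ such that, for all large $Y$ and $D=\lfloor\Gamma Y/\ell_1\rfloor$, there are numbers $cY\le y_0<\dots<y_D=Y$ with $\Gamma y_i\ge\ell_1i$ and*
$$y_i^2-y_{i-1}^2\ge d(i,y_i)+cY\qquad(1\le i\le D).$$

*Proof.* Fix $\theta\in(\theta_0,1)$. For a small fixed $\delta>0$, put
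$$y_i=Y\Big(\frac{i+\delta D}{(1+\delta)D}\Big)^\theta,\qquad c_\delta=\Big(\frac\delta{1+\delta}\Big)^\theta.$$
Then $y_0=c_\delta Y$. Also $y_i\ge Yi/D$, which gives $\Gamma y_i\ge\ell_1i$.

Let $u=\ell_1i/(\beta y_i)$. For finite $p$,
$$i\,d(i,y_i)=\frac{\beta^2y_i^2}{\ell_1}\;u\min\{1,p(1-u)_+\}.$$
The maximum of $u\min\{1,p(1-u)_+\}$ over $u\ge0$ is $p/4$ for $p\le2$ and $1-1/p$ for $p\ge2$. In both cases it equals $2\ell/\kappa(p)^2$. For $p=\infty$, the corresponding factor is $u\le\Gamma/\beta\le1=2\ell/\kappa(\infty)^2$. In all cases,
$$i\,d(i,y_i)\le2\theta_0y_i^2.$$

Since $\theta<1$, we have $\delta/c_\delta\to0$ as $\delta\to0$. We can therefore choose $\delta$ so that
$$\delta D\,d(i,y_i)\le\frac{\delta\,\Gamma\beta}{\ell_1c_\delta}\,y_i^2\le(\theta-\theta_0)y_i^2.$$
Adding the two bounds gives $d(i,y_i)\le(\theta+\theta_0)\,y_i^2/(i+\delta D)$. On the other hand, uniformly in $i$ as $Y\to\infty$,
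$$y_i^2-y_{i-1}^2=y_i^2\Big[1-\Big(1-\frac1{i+\delta D}\Big)^{2\theta}\Big]=(2\theta+o(1))\frac{y_i^2}{i+\delta D}.$$
The claim follows because $\theta>\theta_0$ and $y_i^2/(i+\delta D)\ge cY$. ∎

**Lemma 8.** *Let $0<\beta_0<\beta_1\le\beta$ and $T\ge1$. There is $n_0$ such that every schedule satisfying (5), and $\tau_N\le\rho_{\beta_1}(N)$ for $N\ge T$, has $\bar R_n\le n\rho_{\beta_0}(n)$ for all $n\ge n_0$.*

*Proof.* Fix $\Gamma\in(\beta_0,\beta_1)$ and apply Lemma 7 with $Y=\sqrt{\ln n}$. We check the hypotheses of Lemma 6 for large $n$. Condition (a) holds once $cY\ge\ln C_0$. Condition (b) holds because $m_0\ge n^c$ and $\gamma_1^D\ge e^{-\Gamma Y}$. For $N\ge m_i\ge T$, the right side of (6) is at most
$$CYe^{-\beta_1y_i}\le CYe^{-(\beta_1-\Gamma)y_0}\,\gamma_1^i,$$
which gives (c). So (7) holds with probability at least $1-1/n$.

Let $g_s(k)$ be the expected gap of the tree policy at $s$, given its record after $k$ visits. By (7) and $(\mathrm U_1)$, the root has $g_s(n)\le H\lambda_n+C\tau_n+4\varepsilon_D\le C\rho_\Gamma(n)$ on this event. The bound is uniform over MDPs. By Lemma 1, for every node $s$ and all large $k$,
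$$\mathbb P\big(g_s(k)>C\rho_\Gamma(k)\big)\le1/k.\tag{12}$$

Let $N(s)$ now denote the count after $n$ simulations. Conditioning at each selection gives
$$R_n(M)=\mathbb E\sum_s\gamma^{|s|}\sum_{1\le k<N(s)}g_s(k).$$
Choose $\eta>0$ with $\Gamma\sqrt{1-\eta}>\beta_0$, and let $J=\lceil\Gamma Y/\ell\rceil$. There are at most $S=(KB)^{J+1}=n^{o(1)}$ nodes of depth at most $J$, and each depth receives at most $n$ visits. We split the sum into four parts.

- Depths beyond $J$ contribute at most $nH^2\gamma^J\le nH^2\rho_\Gamma(n)$.
- At the other depths, terms with $k<n^{1-\eta}$ contribute at most $HSn^{1-\eta}$.
- Among the remaining terms, those for which the event in (12) occurs contribute at most $HS\sum_{k\le n}1/k$ in expectation.
- The rest contribute at most $CHn\,\rho_\Gamma(n^{1-\eta})$.

Each part is $o(n\rho_{\beta_0}(n))$. ∎

At most $S$ simulations leave the tree at depth $J$ or less. The same bound therefore holds even if each simulation is continued in the worst possible way after selection.

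**Proof of Theorem 2(ii).** Lemma 8 with $\beta_1=\beta$ and $\beta_0\uparrow\beta$ gives the first claim.

For the second, take $0<\beta_0<\beta_1<\cdots$ converging to $\kappa(p)$, where $p$ is the tail index. Set $\tau_N=\lambda_N=\rho_{\beta_k}(N)$ for $T_k\le N<T_{k+1}$, with $T_1=1$. Choose $T_{k+1}>T_k$ to exceed the threshold $n_0$ of Lemma 8 for the exponents $(\beta_{k-1},\beta_k,\beta_{k+1})$ and $T=T_k$. This schedule is nonincreasing.

For $T_{k+1}\le n<T_{k+2}$, its first $n$ terms extend to a schedule satisfying those hypotheses, and $R_n$ depends only on these terms. Hence $\bar R_n\le n\rho_{\beta_{k-1}}(n)$. The rate is at least $\kappa(p)$, and part (i) gives equality. ∎

### A.4 Error at the root

**Proof of Theorem 3.** (i) Apply Lemma 7 with $\Gamma=2\beta$ and $Y=\sqrt{(\ln n)/2}$. It gives $m_0\ge n^c$ and $m_D=\sqrt n$. Extend the sequence by $m_i=C_0m_{i-1}$ for $D<i\le D'=D+\lfloor\eta\ln n\rfloor$. For a small fixed $\eta>0$ and large $n$, we have $m_{D'}\le n$, and (b) holds with $D'$ in place of $D$.

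For $D<i\le D'$ we have $\ell_1i\ge2\beta Y\ge\beta\sqrt{\ln m_i}$. Since $p<\infty$, this gives $d(i,y_i)=0$, so (a) holds for the extended sequence. Condition (c) is trivial for the maximum backup.

Lemma 6 now bounds the value error by $\varepsilon_{D'}$, and the gap of the best estimated action by $4\varepsilon_{D'}$, with probability at least $1-1/n$. As $\varepsilon_{D'}=O(n^{-\eta\ell_1})$ and all errors are bounded, the claim follows.

(ii) By (1), the schedule satisfies (3). Lemma 5 shows that the search starves at a slope $b>\ell/\beta$. Given $n$, take $D=1+\lceil\sqrt{\ln n}/b\rceil$, so that $m_D\ge n$. By Lemma 2, the first $n$ simulations on $\mathcal C_D$ and $\mathcal C'_D$ coincide with probability at least $c$.

The two root values differ by at least $\gamma^D/4\ge\Delta_D$, and every root action has gap at least $\Delta_D$ in one of the two chains. Any estimate or recommendation therefore has expected loss at least $c\Delta_D/2$ on one of them. Finally, $\ell/b<\beta$ gives $\Delta_D\ge c\rho_\beta(n)$. ∎
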